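# PSEUDORANDOM GENERATORS FROM DISJOINT VECTORS ALONE

Claude

*Autonomous unpublished manuscript*

**Abstract.**

- Suppose that a Boolean function of $e$ bits has correlation at most $\delta$ with everything obtained from a bounded function $f$ of $n$ bits by fixing, negating and identifying variables. From the hard function alone we build a generator of seed length $e^{\log\log n+O(1)}$ that fools $f$ within $2n^2\delta$.

  Thus strong average-case hardness against a circuit class yields a generator for the *same* class, with no added layer or gate. The Nisan–Wigderson argument achieves this only with seed length at least $\sqrt n$.

- When the hard function is parity, or any other symmetric function, and $\delta$ is quasipolynomially small, seed length $O(e^2\log^3 n)$ suffices for error $1/n$.

  This gives unconditional generators of polylogarithmic seed length for constant-degree polynomials modulo any fixed composite number, and for arbitrarily large systems of linear constraints over any fixed finite abelian group.

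- Sitharam's decomposable subspaces can be built from strictly disjoint vectors, in dimension $(e\log n)^{(1/2+o(1))\log e}$.

  For large fixed $e$, this gives majority-logic decodable codes whose redundancy is roughly the square root of that of the Reed–Muller codes.

**Key words.** Hardness versus randomness; Correlation bounds; Majority-logic decoding.

**Subject classifications.** 68Q87, 68Q17, 94B05.

## 1. Introduction

Sitharam [22] proves that decomposable subspaces of $\mathbb F_2^n$ fool $AC^0$ by starting from the following estimate (her Lemma 3.1). If $f$ has a small constant-depth circuit and $b^1,\dots,b^e$ are *disjoint* vectors, then for every $y$,

$$\Big|\,\mathbb E_{z\in\mathbb F_2^e}\,(-1)^{|z|}f\big(y+z_1b^1+\dots+z_eb^e\big)\Big|\le\delta, \tag{1.1}$$

where $\delta$ is quasipolynomially small for a suitable $e=\operatorname{polylog}n$. Apart from Håstad's bound [12], this uses only the fact that variables can be fixed, negated and identified at no cost. Nearly every nonuniform model without a restriction on the number of reads has that property.

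She then passes to *almost disjoint* vectors, up to $\log n$ of which may share a coordinate. Her definition of decomposability rests on this second step, which adds two layers of gates to compute short parities. The step is harmless for $AC^0$, but it is unavailable for classes that cannot absorb the layers. We ask whether it is needed.

- $\star$ Let $f$ be a bounded function about which nothing is known except (1.1). Is there a distribution on $2^{\operatorname{polylog}n}$ strings, independent of $f$, that fools $f$? What happens if parity is replaced by an arbitrary hard function?

The same loss occurs in the generator of Nisan and Wigderson [19]. If the sets of their design meet in $\lambda$ points, the hard function must resist the class extended by a bottom layer of arbitrary functions of $\lambda$ bits. This layer limits the generators of [16], [21], [23], and general transfer theorems such as those of [8] assume that the class is closed under such a layer. Taking $\lambda=1$ removes it, but $n$ such sets need at least $\sqrt n$ points. The later results on $AC^0$, such as [2] and [17], use more about circuits than (1.1).

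These obstacles are real. Section 2 shows that (1.1) does not make $f$ fooled by polylog-wise independence. It also shows that, already for $\lambda=2$, no function at all is hard for the extended class.

We answer the first part of $\star$ affirmatively. Seed length $e^2\operatorname{polylog}n$ suffices, and one generator works for all symmetric hard functions (Theorem 4.4). For an arbitrary hard function we obtain seed length $e^{\log\log n+O(1)}$ (Theorem 3.2). This is $2^{O((\log\log n)^2)}$ when $e=\operatorname{polylog}n$, so it falls short of polylogarithmic. We know of no earlier bound below $\sqrt n$ under either hypothesis.

The idea for an arbitrary function is to give each of its $e$ arguments a separate table of random bits. Each output reads one entry of each table. With the other tables fixed, the test applied to one table therefore belongs to the original class, and the table can itself be generated recursively. For a symmetric function we use a different idea. The correlation bound becomes an approximate recurrence for the multilinear extension of $f$, and the recurrence forces that extension to be nearly smooth.

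The closest work to the second argument is [5]. It obtains generators from bounds on one Fourier level, and obtains such bounds from correlation with XORs of shifted majorities. The recent paper [7] proves strong correlation bounds for XORs of majorities, and derives generators, for polynomials over fields. We borrow the use of Taylor's theorem from [5] and the polarizing walk from [6]. What is new is that a single symmetric hard function on few bits is enough. This brings known correlation bounds for composite moduli into play (Corollary 4.6).

The paper has four more sections. Section 2 fixes notation and exhibits the obstacles just mentioned. Sections 3 and 4 construct the two generators. Section 5 returns to subspaces and constructs small decomposable ones from disjoint vectors.

## 2. Background and conventions

Throughout, $n\ge2$ and $e\ge2$ are integers, and $\log$ is to base 2. The weight of $x\in\mathbb F_2^n$ is $|x|$. Vectors, or $\mathbb F_2$-valued functions, are *disjoint* if their supports are pairwise disjoint. We write $\chi(z)=(-1)^{|z|}$ for parity on $e$ bits, and $\hat f(c)=\mathbb E_x f(x)(-1)^{\langle c,x\rangle}$. A distribution *$\varepsilon$-fools* $f$ if the mean of $f$ under it is within $\varepsilon$ of the uniform mean. A generator or a subspace is identified with the distribution it defines.

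DEFINITION 2.1. *A* **projection** *is a map between Boolean cubes in which each output bit depends on at most one input bit. Equivalently, it has the form $z\mapsto y+\sum_jz_jb^j$ with disjoint, possibly zero, vectors $b^j$.*

*For $h:\mathbb F_2^e\to\mathbb R$, the class $C(h,\delta)$ consists of all $[-1,1]$-valued functions $f$, of any number of bits, such that*

$$|\mathbb E_z\,h(z)f(\pi(z))|\le\delta\quad\text{for every projection }\pi .$$

A composition of projections is a projection. Hence $f\in C(h,\delta)$ implies $f\circ\pi\in C(h,\delta)$. Condition (1.1) says that $f\in C(\chi,\delta)$. The next fact shows how large this class is.

FACT 2.2. *Let $S$ be a subspace that contains no two disjoint non-zero vectors. Every $[-1,1]$-valued function that vanishes outside $S$ lies in $C(\chi,2^{-(e-1)/2})$.*

PROOF. Let $\pi(z)=y+\sum z_jb^j$. If some $b^j$ is zero, the terms of the alternating sum cancel in pairs. Otherwise let $\rho$ be the rank of $b^1,\dots,b^e$ modulo $S$. Any $\rho+1$ of them have a nonempty subsum in $S$, and this subsum is non-zero by disjointness. The hypothesis therefore forces $2(\rho+1)>e$. Finally, $\pi(z)\in S$ with probability $0$ or $2^{-\rho}$. □

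REMARK 2.3. (i) Let $n=2^m-1$, and let $S$ be the dual of the BCH code of designed distance $2t+1$, where $t\le2^{m/2}/6$. Then $S$ is $2t$-wise independent and has dimension at most $tm$. By the Carlitz–Uchiyama bound [18], its non-zero weights are within $(t-1)2^{m/2}$ of $2^{m-1}$, hence strictly between $2^m/3$ and $2^{m+1}/3$. So Fact 2.2 applies to the indicator of $S$, which $S$ does not fool.

This $S$ also supplies the example requested at the start of Open Question 4.5 of [22]. Among $e\ge6\log n$ independent, almost disjoint vectors of a coset, the two lightest would sum to a non-zero vector of $S$ of weight at most $n/3$. Hence $S$ is not $e$-wise decomposable.

(ii) Any two non-empty cuts of a complete graph share an edge. The map $z\mapsto(z_i+z_j)_{0\le i<j\le\ell}$, with $z_0=0$, is a bijection from $\mathbb F_2^\ell$ onto the space of cuts. Hence *every* Boolean function is a member of $C(\chi,2^{-(e-1)/2})$ applied to parities of at most two bits.

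We use the following known results.

FACT 2.4. *(i) (Chebyshev; see [9].) A real polynomial of degree at most $k$ that is bounded in absolute value by $B$ on $[-a,a]$ is bounded by $B(2\mu/a)^k$ at every $\mu\ge a$.*

*(ii) A vector of $n$ uniform, $k$-wise independent signs can be generated in polynomial time from $k\lceil\log n\rceil$ random bits.*

THEOREM 2.5. *Fix a prime $p$, and let $u(z)$ be the indicator that $p$ divides $|z|$, for uniform $z\in\{0,1\}^e$.*

*(i) ([1], [11], [3].) For each $N$ coprime to $p$ there is a constant $A$ with the following property. If $f(z)=g(P(z))$, where $P$ is a polynomial over $\mathbb Z_N$ of degree at most $d$, $d\ge1$, and $g:\mathbb Z_N\to\{0,1\}$, then $|\operatorname{Cov}(f,u)|\le A\,2^{-e/A^d}$.*

*(ii) ([4].) For each finite abelian group $\Gamma$ of order coprime to $p$ there is a constant $A$ with the following property. If $f$ is the conjunction of any number of constraints $\sum_l\gamma_{il}z_l\in\Gamma_i$, where $\gamma_{il}\in\Gamma$ and the $\Gamma_i\subseteq\Gamma$ are arbitrary subsets, then $|\operatorname{Cov}(f,u)|\le A\,2^{-e/A}$.*

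## 3. Generators from an arbitrary hard function

The goal of this section is Theorem 3.2, a generator for $C(h,\delta)$ where $h=(-1)^H$ and $H:\mathbb F_2^e\to\mathbb F_2$ is arbitrary. We first describe one level of the construction.

Let $q$ be the power of two with $e\le q<2e$, and fix distinct $\alpha_1,\dots,\alpha_e\in\mathbb F_q$. For a vector space $W$ over a field and a scalar $\alpha$, define

$$\lambda_\alpha:W\times W\to W,\qquad\lambda_\alpha(u,v)=u+\alpha v .$$

Two distinct points of $W\times W$ have the same image under $\lambda_\alpha$ for at most one $\alpha$. For a finite $\mathbb F_q$-space $W$ and tables $z_1,\dots,z_e:W\to\mathbb F_2$, let $NW(z_1,\dots,z_e)$ be the string whose bit at $p\in W\times W$ is

$$H\big(z_1(\lambda_{\alpha_1}p),\dots,z_e(\lambda_{\alpha_e}p)\big).$$

LEMMA 3.1. *Suppose that a distribution $G$ on $\mathbb F_2^W$ $\varepsilon$-fools every member of $C(h,\delta)$ on that domain. If $z_1,\dots,z_e$ are independent samples from $G$, then $NW(z_1,\dots,z_e)$ fools every member of $C(h,\delta)$ on $\mathbb F_2^{W\times W}$ within $|W|^2\delta+e\varepsilon$.*

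PROOF. Let $f\in C(h,\delta)$. First suppose that the tables are uniform. This case is the hybrid argument of [19].

Order the points as $p_1,p_2,\dots$. Let $x^{(i)}$ agree with $NW(z_1,\dots,z_e)$ at the first $i$ points and be uniform elsewhere. To compare $x^{(i)}$ with $x^{(i-1)}$, fix the uniform bits after position $i$. Also fix every table entry except the $e$ entries $w_j=z_j(\lambda_{\alpha_j}p_i)$.

Each of the first $i-1$ output bits now depends on at most one $w_j$. Setting the $i$th bit to a constant $c$ therefore gives a projection $\pi_c(w)$. The difference of the two conditional means is

$$\mathbb E_w\Big[f(\pi_{H(w)}(w))-\tfrac12f(\pi_0(w))-\tfrac12f(\pi_1(w))\Big]=\tfrac12\,\mathbb E_w\,h(w)\big[f(\pi_0(w))-f(\pi_1(w))\big].$$

Its absolute value is at most $\delta$. Summing over $i$ gives error $|W|^2\delta$.

Now replace the uniform tables by samples from $G$, one at a time. When all tables except $z_j$ are fixed, each output bit depends on at most one entry of $z_j$. So $z_j\mapsto NW(z_1,\dots,z_e)$ is a projection, and its composition with $f$ lies in $C(h,\delta)$. Each of the $e$ replacements thus changes the mean by at most $\varepsilon$. □

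THEOREM 3.2. *Let $e\le n$ and $h=(-1)^H$. There is a generator of seed length*

$$s\le 2\,e^{\,2+\log(\log n/\log e)}$$

*that $2n^2\delta$-fools every function of $n$ bits in $C(h,\delta)$. Each output bit is computable in time polynomial in $s$ and $\log n$, given an oracle for $H$.*

PROOF. Let $W_r=\mathbb F_q^{2^r}$ and $n_r=|W_r|$, so that $W_r=W_{r-1}\times W_{r-1}$. Let $G_0$ output $q$ uniform bits. Let $G_r$ apply $NW$ to $e$ independent outputs of $G_{r-1}$. Then $G_r$ has seed length $qe^r$, and each of its output bits is a depth-$r$ formula of $H$-gates.

By Lemma 3.1 the errors satisfy $\varepsilon_0=0$ and $\varepsilon_r\le n_r\delta+e\varepsilon_{r-1}$. We claim that $\varepsilon_r\le2n_r\delta$. This is clear for $r\le1$. For $r\ge2$ it follows by induction, since $2e\le q^2\le n_{r-1}$ and $n_r=n_{r-1}^2$.

Take the least $r$ with $n_r\ge n$, and keep the first $n$ output bits. Discarding bits is a projection. If $r=0$ the output is uniform and $s<2e$. Otherwise $n_{r-1}<n$, so $n_r<n^2$ and $r<1+\log(\log n/\log e)$. Both bounds follow. □

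COROLLARY 3.3. *Consider any type of circuit that keeps its type, and does not grow, when inputs are replaced by constants or literals. Suppose that $H$ has correlation at most $M^{-3}$ with all such circuits of size at most $M$, both being viewed as $\pm1$-valued.*

*Then $H$ yields a generator that approximates within $1/M$ the acceptance probability of every such circuit of size at most $M$ on at most $M$ inputs. The seed length is $2^{O((\log\log M)^2)}$ if $e=\operatorname{polylog}M$, and $M^{o(1)}$ if $e=M^{o(1)}$.*

PROOF. Apply Theorem 3.2 with $n=M$. For $e=M^\gamma$, its bound is $2M^{\gamma(2+\log(1/\gamma))}$. □

Examples are depth-two threshold circuits and DNFs of parities. For these, the argument of [19] asks for hardness against one more layer. Recursion on seeds is familiar from generators for space-bounded computation, such as [13]. There it relies on a communication bottleneck in the test, which is not assumed here.

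## 4. Generators from a symmetric hard function

This section proves Theorem 4.4, which answers the first part of $\star$. Three lemmas show that a small step in a direction of bounded independence hardly changes the multilinear extension of $f$.

Let $h:\mathbb F_2^e\to\mathbb R$ depend only on $|z|$, and normalize it so that $\mathbb E|h|=1$. Put

$$a_j=\mathbb E\big[h(z)\,\mathbf 1_{|z|=j}\big]\qquad(0\le j\le e).$$

Then $\sum_j|a_j|=1$. For $f\in C(h,\delta)$ of $n$ bits and $y\in[-1,1]^n$, put

$$\tilde f(y)=\sum_c\hat f(c)\prod_{i:\,c_i=1}y_i .$$

This is the mean of $f(x)$ when the bits $x_i$ are independent and $\mathbb E(-1)^{x_i}=y_i$. In the lemmas, $\sigma$ is a random vector in $\{-1,1\}^n$ and

$$\phi(\mu)=\mathbb E_\sigma\,\tilde f(\mu\sigma).$$

Thus $\phi$ is a polynomial, $|\phi|\le1$ on $[-1,1]$, and $\phi(0)=\mathbb Ef$.

LEMMA 4.1. *If $\mu$ and $\mu+et$ lie in $[-1,1]$, then $\big|\sum_{j=0}^ea_j\,\phi(\mu+jt)\big|\le\delta$.*

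PROOF. Fix $\sigma$. For each $i\le n$ choose a uniform index $J_i\in\{1,\dots,e\}$ and two bits $c_i(0),c_i(1)$, all independently, with

$$\mathbb E(-1)^{c_i(0)}=\mu\sigma_i,\qquad\mathbb E(-1)^{c_i(1)}=(\mu+et)\sigma_i .$$

The map $\pi(z)_i=c_i(z_{J_i})$ is a projection for every outcome. For fixed $z$, the bits of $\pi(z)$ are independent, and $\mathbb E(-1)^{\pi(z)_i}=(\mu+|z|t)\sigma_i$. Hence

$$\mathbb E_\pi\,\mathbb E_z\,h(z)f(\pi(z))=\sum_ja_j\,\tilde f\big((\mu+jt)\sigma\big).$$

The left side has absolute value at most $\delta$. Now average over $\sigma$. □

The next step is the Steklov averaging that approximation theory uses to pass from small differences to smooth approximations [9].

LEMMA 4.2. *For every $k\ge1$ there is a polynomial $P$ of degree less than $k$ such that*

$$|\phi(\mu)-P(\mu)|\le(e+1)\big(\delta+(6e|\mu|)^k\big)\qquad\text{for }|\mu|\le\tfrac12 .$$

PROOF. Choose $j_0$ with $|a_{j_0}|\ge1/(e+1)$. Let $\eta=1/(2ek)$, and let $t=t_1+\dots+t_k$, where the $t_i$ are independent and uniform on $[-\eta,\eta]$. For $|\mu|\le1/2$, all the points $\mu+(j-j_0)t$ lie in $[-1,1]$. Define

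$$\psi(\mu)=-\sum_{j\ne j_0}\frac{a_j}{a_{j_0}}\;\mathbb E_t\,\phi\big(\mu+(j-j_0)t\big).$$

Lemma 4.1, applied at $\mu-j_0t$, gives $|\phi(\mu)-\psi(\mu)|\le(e+1)\delta$.

For a polynomial $g$ and a non-zero integer $l$,

$$\frac{d}{d\mu}\,\mathbb E\,g(\mu+lt_1)=\frac{g(\mu+l\eta)-g(\mu-l\eta)}{2l\eta}.$$

Apply this once for each $t_i$. For $1\le|l|\le e$, the $k$th derivative of $\mathbb E_t\,\phi(\mu+lt)$ becomes a signed sum of $2^k$ values of $\phi$ on $[-1,1]$, divided by $(2l\eta)^k$. Therefore $|\psi^{(k)}|\le(e+1)(2ek)^k$ on $[-1/2,1/2]$.

Let $P$ be the Taylor polynomial of $\psi$ at $0$ of degree $k-1$. Since $k^k\le3^kk!$, its remainder is at most $(e+1)(6e|\mu|)^k$. □

LEMMA 4.3. *If $\delta\le n^{-k}$ and the signs $\sigma_i$ are uniform and $2k$-wise independent, then*

$$|\phi(\mu)-\phi(0)|\le6e\,(12e\mu)^k\qquad\text{for }0\le\mu\le\tfrac12 .$$

PROOF. The terms of $\tilde f$ of degrees $1,\dots,2k$ contribute nothing to $\phi$. For $|\mu|\le1/n$, the Cauchy–Schwarz inequality and Parseval's identity give

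$$|\phi(\mu)-\phi(0)|\le\Big(\sum_{l>2k}n^l\mu^{2l}\Big)^{1/2}\le\Big(\sum_{l>2k}|\mu|^l\Big)^{1/2}\le|\mu|^k .$$

This proves the lemma for $\mu\le1/n$. Together with Lemma 4.2, it also shows that on $[-1/n,1/n]$,

$$|P-\phi(0)|\le n^{-k}+(e+1)\big(n^{-k}+(6e/n)^k\big)\le2(e+1)(6e/n)^k .$$

Now let $1/n\le\mu\le1/2$. By Fact 2.4(i),

$$|P(\mu)-\phi(0)|\le2(e+1)(12e\mu)^k.$$

Since $\delta\le\mu^k$, Lemma 4.2 gives $|\phi(\mu)-P(\mu)|\le(e+1)(12e\mu)^k$. Add the two bounds and use $3(e+1)\le6e$. □

THEOREM 4.4. *Let $k\ge3$ and $0<\varepsilon<1$. There is a generator of seed length*

$$O\big(e^2k\log n\,\log(n/\varepsilon)\big)\cdot\Big(\frac{e\log n}{\varepsilon}\Big)^{O(1/k)}$$

*that $\varepsilon$-fools every function of $n$ bits in $C(h,n^{-k})$, simultaneously for all symmetric $h$ on $e$ bits with $\mathbb E|h|=1$. It runs in time polynomial in $n$ and its seed length. In particular, for $k=3\lceil\log(n/\varepsilon)\rceil$, seed length $O(e^2\log^3(n/\varepsilon))$ suffices.*

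PROOF. We use the polarizing walk of [6], and include its analysis. Set

$$L=\ln(2n/\varepsilon),\quad R=\big\lceil(2^{14}e^3L/\varepsilon)^{1/(k-2)}\big\rceil,\quad\mu=\frac1{12eR},\quad T=\lceil8L/\mu^2\rceil .$$

Start at $y=0$. Repeat the following $T$ times: draw fresh $2k$-wise independent signs $\sigma$, and replace each $y_i$ by

$$y_i'=y_i+\mu(1-|y_i|)\sigma_i .$$

The vector $y$ stays in $[-1,1]^n$. Output the string $x$ with $(-1)^{x_i}=\operatorname{sgn}y_i$, where $\operatorname{sgn}0=1$.

We first bound the error of one step. Given $y$, let $\pi$ be the random projection that acts independently on the coordinates as follows. With probability $|y_i|$ it fixes coordinate $i$ to the bit corresponding to $\operatorname{sgn}y_i$, and otherwise it leaves that coordinate unchanged. Then

$$\tilde f(y')=\mathbb E_\pi\,\widetilde{f\circ\pi}(\mu\sigma),\qquad\tilde f(y)=\mathbb E_\pi\,\widetilde{f\circ\pi}(0).$$

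Each $f\circ\pi$ is a function of $n$ bits in $C(h,n^{-k})$, so Lemma 4.3 applies to it. As $T\le9L/\mu^2$, the total change in $\mathbb E\tilde f(y)$ over all steps is at most

$$T\cdot6e\,R^{-k}\le7776\,e^3L\,R^{2-k}\le\varepsilon/2 .$$

Next we bound the error of rounding. Put $u_i=1-|y_i|$. One step gives $u_i'\le u_i(1-\mu\sigma_i\operatorname{sgn}y_i)$. Hence, conditionally on $y$,

$$\mathbb E\sqrt{u_i'}\le\sqrt{u_i}\;\frac{\sqrt{1+\mu}+\sqrt{1-\mu}}2\le\sqrt{u_i}\,\big(1-\mu^2/8\big).$$

At the end of the walk, $\mathbb Eu_i\le\mathbb E\sqrt{u_i}\le\exp(-L)=\varepsilon/(2n)$. The partial derivatives of $\tilde f$ are bounded by $1$ on $[-1,1]^n$, so $|f(x)-\tilde f(y)|\le\sum_iu_i$. Rounding therefore costs at most $\varepsilon/2$.

By Fact 2.4(ii) the seed length is $2kT\lceil\log n\rceil$, which is the stated bound. For the last assertion we may assume $e\le n$, since otherwise $n$ uniform bits suffice. Then $R=O(1)$. □

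REMARK 4.5. A polynomial dependence on $e$ is necessary. Let $e\le n$. The class $C(\chi,0)$ contains every $\{0,1\}$-valued function of the first $e-1$ bits, including the indicator of the patterns that a given generator produces there. So error below $1/2$ requires seed length at least $e-1$.

COROLLARY 4.6. *(i) For fixed $N$, the functions $g(P(x))$, with $P$ of degree at most $d$ over $\mathbb Z_N$ and $g:\mathbb Z_N\to\{0,1\}$, are $\varepsilon$-fooled by an explicit generator of seed length $2^{O(d)}\log^7(n/\varepsilon)$.*

*(ii) For a fixed finite abelian group $\Gamma$, conjunctions of any number of constraints $\sum_l\gamma_{il}x_l\in\Gamma_i$ are $\varepsilon$-fooled by an explicit generator of seed length $O(\log^7(n/\varepsilon))$.*

PROOF. Both classes are preserved when variables are replaced by $0$, $1$, $z_j$ or $1-z_j$. Fix a prime $p$ that does not divide $N$, respectively $|\Gamma|$. With $u$ as in Theorem 2.5, put

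$$h=(u-\mathbb Eu)\,/\,\mathbb E|u-\mathbb Eu| .$$

The denominator is bounded below independently of $e$, because $0<\mathbb Eu<1$ and $\mathbb Eu\to1/p$.

Let $k=3\lceil\log(n/\varepsilon)\rceil$. By Theorem 2.5, the classes lie in $C(h,n^{-k})$ for some $e=2^{O(d)}k\log n$, respectively $e=O(k\log n)$. Apply Theorem 4.4. □

Generators of polylogarithmic seed length were known in (i) for $d=1$ [15] and for prime moduli [14], [7]. Over fields, [7] has a much better dependence on $d$. For a modulus such as $6$ and fixed $d\ge2$, the best earlier bound we know is $2^{O(\sqrt{\log n})}$ at constant error [16], [21], [23]. We know of no earlier generator of polylogarithmic seed length for (ii) in this generality.

## 5. Strictly decomposable distributions

The distribution of Theorem 4.4 is not built as a subspace. This section considers the subspaces of [22] with the word "almost" removed from their definition. Theorem 5.4 bounds their dimension.

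DEFINITION 5.1. *A subspace $S\subseteq\mathbb F_2^n$ is* **strictly $e$-wise decomposable** *if there is a chain $S=S_0\subset S_1\subset\dots\subset\mathbb F_2^n$, with dimensions increasing by one, such that each $S_i\setminus S_{i-1}$ contains $e$ disjoint vectors.*

*A subspace $T$ is* **closed** *if any disjoint vectors $b^1,\dots,b^e$ that are congruent modulo $T$ all lie in $T$.*

A chain can be extended from any subspace that is not closed. So $S$ is strictly decomposable whenever the only closed subspace containing it is $\mathbb F_2^n$.

Such an $S$ fools $C(\chi,\delta)$ within $n\delta$, by the argument of [22]: the means of $f$ on $S_{i-1}$ and $S_i$ differ by the average, over $y\in S_{i-1}$, of the alternating sum in (1.1).

The chain is also a multi-step majority-logic decoder for $S^\perp$ that corrects fewer than $e/2$ errors. Suppose that the inner products of a codeword with $S_{i-1}$ are known. Then the $e$ disjoint vectors give $e$ votes for the next inner product, and each error spoils at most one vote.

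The classical example is due to Reed [20]. Let $\mathcal P_{<D}$ denote the polynomial functions over $\mathbb F_2$ of degree less than $D$. Modulo lower degrees, a monomial $\xi_1\cdots\xi_l$ is congruent to the $2^l$ disjoint products $\prod_i(\xi_i+c_i)$. Hence $\mathcal P_{<D}$ is strictly $2^D$-wise decomposable. For fixed $e$ this gives dimension of order $(\log n)^{\lceil\log e\rceil-1}$, and we know of no earlier construction with a smaller exponent.

We roughly halve the exponent by combining Reed's products with the maps $\lambda_\alpha$ of Section 3. The monomials are shared among the maps through a code with disjoint recovery sets, an idea familiar from PIR codes [10]. The code we need is a classical one from finite geometry. Below, $o(1)$ refers to $e\to\infty$ and is uniform in $n$.

LEMMA 5.2. *There are an integer $D=(\frac12+o(1))\log e$ and an $\mathbb F_2$-space $V$ with $\log\dim V=(1-o(1))D$ that have the following property. The space $V$ is spanned by vectors $v_\alpha$ indexed by $K=\mathbb F_{2^D}$, and for each $\alpha$ there are at least $e/2^D$ disjoint sets $R\subseteq K$ with $v_\alpha=\sum_{\beta\in R}v_\beta$.*

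PROOF. Let $a=\lceil\sqrt{\log e}\,\rceil$, and let $b$ be least with $a(2b-1)\ge\log e$. Put $Q=2^a$ and $D=ab$. Then $b\le a$ and $D=\frac12\log e+O(a)$.

Identify the set $K$ with $\mathbb F_Q^b$. Let $V$ be the quotient of $\mathbb F_2^K$ by the span of the indicators of affine lines, and let $v_\alpha$ be the image of the indicator of the point $\alpha$. The lines through $\alpha$, with $\alpha$ removed, give at least $Q^{b-1}\ge e/2^D$ sets $R$.

Rank is unchanged by field extension. So $\dim V$ equals the dimension of the space of $\mathbb F_Q$-valued functions that sum to zero on every line. This space contains all polynomials of total degree at most $Q-2$. Hence

$$2^D\ge\dim V\ge\binom{Q-2+b}{b}\ge\frac{2^D}{(2b)^b},$$

and $b\log(2b)=o(D)$. □

Assume from now on that $e$ is large. Let $m=\lceil\log n\rceil$, let $g\ge1$ be least with $(\dim V)^g\ge m$, and put $r=Dg$. Let $Y$ be the dual space of $V^{\otimes g}$. Let $X_l=K^{2^{r-l}}$ for $0\le l\le r$, and put $X=X_0$. Both $X$ and $Y$ have dimension at least $m$ over $\mathbb F_2$. Write $\mathcal F(Z)$ for the space of all functions $Z\to\mathbb F_2$.

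A word $w=(w_1,\dots,w_r)\in K^r$ determines maps

$$\Lambda_{w,l}=\lambda_{w_l}\circ\dots\circ\lambda_{w_1}:X\to X_l .$$

Cut $w$ into $D$ blocks of length $g$. The tensor product of the vectors $v_{w_j}$ over the $i$th block is a linear function $\ell_{w,i}$ on $Y$. For $c\in\mathbb F_2^D$ put

$$\psi_w^c=\prod_{i=1}^D(\ell_{w,i}+c_i),\qquad\psi_w=\psi_w^0 .$$

These functions have three properties.

(a) The function $\psi_w$ depends linearly on each vector $v_{w_j}$.

(b) For fixed $w$, the $2^D$ functions $\psi_w^c$ are disjoint and are congruent modulo $\mathcal P_{<D}(Y)$.

(c) The $\psi_w$, together with $\mathcal P_{<D}(Y)$, span $\mathcal P_{\le D}(Y)$. This holds because the $v_\alpha$ span $V$.

Let $S^*\subseteq\mathcal F(Y\times X)$ be spanned by the functions $\psi_w(y)\,\varphi(\Lambda_{w,r}x)$, for $w\in K^r$ and $\varphi\in\mathcal F(K)$. Then $\dim S^*\le2^{D(r+1)}$.

LEMMA 5.3. *If a closed subspace $T\subseteq\mathcal F(Y\times X)$ contains $S^*$ and $\mathcal P_{<D}(Y)\otimes\mathcal F(X)$, then it contains $\mathcal P_{\le D}(Y)\otimes\mathcal F(X)$.*

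PROOF. We show by downward induction on $l$ that

$$\psi_w\cdot(\varphi\circ\Lambda_{w,l})\in T\qquad\text{for all }w\in K^r,\ \varphi\in\mathcal F(X_l).$$

The case $l=r$ is assumed. The case $l=0$ gives the lemma, by (c).

Assume the claim for $l+1$. Fix $w$ and a point $p\in X_l$. By linearity it suffices to treat $\varphi=\mathbf 1_p$. Regard functions on $X_l$ as functions on $X$ through $\Lambda_{w,l}$.

For $\beta\in K$, let $w[\beta]$ be $w$ with its letter in position $l+1$ replaced by $\beta$. This does not change $\Lambda_{w,l}$. Put

$$E_\beta=\{p'\in X_l:\ p'\ne p,\ \lambda_\beta p'=\lambda_\beta p\}.$$

The sets $E_\beta$ are disjoint. The function $\mathbf 1_p+\mathbf 1_{E_\beta}$ factors through $\lambda_\beta$, so by induction its product with $\psi_{w[\beta]}$ lies in $T$.

Let $R$ be one of the sets that Lemma 5.2 provides for $w_{l+1}$, and let $c\in\mathbb F_2^D$. Using (a), then the last observation, and then (b), we get

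$$\psi_w\mathbf 1_p=\sum_{\beta\in R}\psi_{w[\beta]}\mathbf 1_p\equiv\sum_{\beta\in R}\psi_{w[\beta]}\mathbf 1_{E_\beta}\equiv\sum_{\beta\in R}\psi^c_{w[\beta]}\mathbf 1_{E_\beta}\pmod T .$$

There are at least $e$ pairs $(R,c)$, and we claim that the resulting functions on the right are disjoint. Different sets $R$ use different sets $E_\beta$. For the same $R$ and different $c$, the functions are disjoint over each $E_\beta$, by (b). Since $T$ is closed, it follows that $\psi_w\mathbf 1_p\in T$. □

THEOREM 5.4. *There is an explicit strictly $e$-wise decomposable subspace of $\mathbb F_2^n$ of dimension at most $(e\log n)^{(1/2+o(1))\log e}$.*

PROOF. Identify the $n$ coordinates with a subset $\Omega\subseteq\mathbb F_2^m$. All functions of $\xi\in\mathbb F_2^m$ below are restricted to $\Omega$. For $1\le i\le m$, define $\theta_i:\Omega\to Y\times X$ by embedding $(\xi_1,\dots,\xi_i)$ linearly in $Y$ and $(\xi_{i+1},\dots,\xi_m)$ linearly in $X$. Put

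$$S=\mathcal P_{<D}(\xi_1,\dots,\xi_m)+\sum_{i=1}^m\{\Phi\circ\theta_i:\Phi\in S^*\}.$$

Let $T\supseteq S$ be closed, and put

$$U_i=\mathcal P_{<D}(\xi_1,\dots,\xi_i)\otimes\mathcal F(\xi_{i+1},\dots,\xi_m).$$

Then $U_m\subseteq T$. Suppose that $U_i\subseteq T$ for some $i\ge1$. The subspace $\{\Phi:\Phi\circ\theta_i\in T\}$ is closed, because composition with $\theta_i$ is linear and preserves disjointness. It satisfies the hypotheses of Lemma 5.3. Therefore

$$T\supseteq\mathcal P_{\le D}(\xi_1,\dots,\xi_i)\otimes\mathcal F(\xi_{i+1},\dots,\xi_m)\supseteq U_{i-1}.$$

By induction $T\supseteq U_0=\mathbb F_2^n$. So $S$ is strictly $e$-wise decomposable.

Finally, $g\le1+\log m/\log\dim V$, so $r\le D+(1+o(1))\log m$. Hence

$$\dim S\le(m+1)^D+m\big(2^{D+1}m^{1+o(1)}\big)^D .$$

Since $D=(\frac12+o(1))\log e$, this is at most $(e\log n)^{(1/2+o(1))\log e}$. □

The gain over Reed's example is asymptotically a square root when $e\to\infty$ and $e\le(\log n)^{o(1)}$. Neither construction has polylogarithmic dimension once $e$ grows.

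OPEN QUESTION 5.5. *Three gaps remain. Can seed length $\operatorname{poly}(e,\log n)$ be reached for an arbitrary hard function? Can it be reached for parity by a subspace? For parity and unrestricted distributions, where between $e$ and $e^2$ does the optimal seed length lie, up to logarithmic factors?*

## References

[1] J. BOURGAIN, Estimation of certain exponential sums arising in complexity theory. *C. R. Math. Acad. Sci. Paris* **340**, 2005.

[2] M. BRAVERMAN, Polylogarithmic independence fools $AC^0$ circuits. *J. ACM* **57** (5), 2010.

[3] A. CHATTOPADHYAY, Discrepancy and the power of bottom fan-in in depth-three circuits. In *Proc. FOCS*, 2007.

[4] A. CHATTOPADHYAY, S. LOVETT, Linear systems over finite abelian groups. In *Proc. CCC*, 2011.

[5] E. CHATTOPADHYAY, J. GAITONDE, C. H. LEE, S. LOVETT, A. SHETTY, Fractional pseudorandom generators from any Fourier level. In *Proc. CCC*, 2021; arXiv:2008.01316.

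[6] E. CHATTOPADHYAY, P. HATAMI, K. HOSSEINI, S. LOVETT, Pseudorandom generators from polarizing random walks. *Theory of Computing* **15**, 2019.

[7] E. CHATTOPADHYAY, P. HATAMI, C. H. LEE, S. LOVETT, A. TAL, E. VIOLA, Exponential correlation bounds for polynomials. arXiv:2609.28839, 2026.

[8] L. CHEN, Z. LU, X. LYU, I. C. OLIVEIRA, Majority vs. approximate linear sum and average-case complexity below $NC^1$. In *Proc. ICALP*, 2021.

[9] R. A. DEVORE, G. G. LORENTZ, *Constructive approximation.* Springer, 1993.

[10] A. FAZELI, A. VARDY, E. YAAKOBI, PIR with low storage overhead: coding instead of replication. arXiv:1505.06241, 2015.

[11] F. GREEN, A. ROY, H. STRAUBING, Bounds on an exponential sum arising in Boolean circuit complexity. *C. R. Math. Acad. Sci. Paris* **341**, 2005.

[12] J. HÅSTAD, *Computational limitations of small-depth circuits.* Ph.D. thesis, MIT, 1986.

[13] R. IMPAGLIAZZO, N. NISAN, A. WIGDERSON, Pseudorandomness for network algorithms. In *Proc. STOC*, 1994.

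[14] S. LOVETT, P. MUKHOPADHYAY, A. SHPILKA, Pseudorandom generators for $CC^0[p]$ and the Fourier spectrum of low-degree polynomials over finite fields. In *Proc. FOCS*, 2010.

[15] S. LOVETT, O. REINGOLD, L. TREVISAN, S. VADHAN, Pseudorandom bit generators that fool modular sums. In *Proc. RANDOM*, 2009.

[16] M. LUBY, B. VELIČKOVIĆ, A. WIGDERSON, Deterministic approximate counting of depth-2 circuits. In *Proc. ISTCS*, 1993.

[17] X. LYU, Improved pseudorandom generators for $AC^0$ circuits. In *Proc. CCC*, 2022; arXiv:2301.10102.

[18] F. J. MACWILLIAMS, N. J. A. SLOANE, *The theory of error-correcting codes.* North-Holland, 1977.

[19] N. NISAN, A. WIGDERSON, Hardness vs. randomness. *J. Comput. System Sci.* **49**, 1994.

[20] I. S. REED, A class of multiple-error-correcting codes and the decoding scheme. *IRE Trans. Inform. Theory* **4**, 1954.

[21] R. A. SERVEDIO, L.-Y. TAN, Luby–Veličković–Wigderson revisited: improved correlation bounds and pseudorandom generators for depth-two circuits. arXiv:1803.04553, 2018.

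[22] M. SITHARAM, Pseudorandom generators and learning algorithms for $AC^0$. *Computational Complexity* **5**, 1995.

[23] E. VIOLA, Pseudorandom bits for constant-depth circuits with few arbitrary symmetric gates. *SIAM J. Comput.* **36** (5), 2007.
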